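# A Short Lyapunov Proof of the Design Meta-Problem Theorem for Control under Computational Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Design Meta-Problem of Verhoek and Matni selects controller approximations under a compute budget. Their main theorem certifies the stability and performance of its solutions. It requires a baseline with an equilibrium at the origin and an exponentially dissipative incremental Lyapunov function, a sector-bounded policy error, a Lipschitz cost, and an integrable decay bound. We derive this theorem from one scalar differential inequality, for the diameter of the triangle formed by the origin, the baseline state, and the deployed state. The proof gives the original explicit performance bound and tolerates twice the sector gain. That bound is affine in the gain, and we show that these hypotheses do not give a linear bound with a budget-independent constant. Finally, we give a short derivation of the receding horizon LQR instance, for positive definite weights and small sampling times.

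## 1 Introduction

A controller that runs in real time usually approximates a better one that cannot. Verhoek and Matni [1] measure the combined effect of model reduction, sampling, horizon truncation, and early solver termination by a sector bound on the policy error. They then choose these approximations by solving a *Design Meta-Problem* (DMP). Their main result [1, Thm. 1] states that solutions of the DMP are stabilizing, and bounds their excess cost.

The proof in [1] follows the distance between the deployed and baseline states. The policy error, however, is controlled by the distance from the deployed state to the origin, and most of the proof is spent bridging this mismatch. The error is split in two and passed through a weak triangle inequality. One comparison argument bounds the baseline, a second treats the resulting forced inequality, and a convolution integral is evaluated. We instead follow the largest of the three distances between the two states and the origin. This quantity already controls the policy error, so it obeys an unforced linear inequality.

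*Related work:* We know of no earlier proof of the theorem other than that of [1], from which we keep the two-term splitting of the stage cost. Incremental input-to-state stability (δISS) is due to Angeli [2], and Karapetyan et al. [3] use it to bound suboptimality in discrete time. Our ingredients are classical. Maxima of Lyapunov functions underlie the small-gain theorems of [4], [5], the diameter of a set of states is a standard Lyapunov function for consensus [6], and ISS is known to give a margin against state-dependent perturbations [7]. For the linear quadratic regulator (LQR), we use completion of squares [8]. Convergence of Riccati solutions in the horizon and the sampling time is studied in [9], [10]. No result of these papers is assumed below.

*Contributions:* We prove [1, Thm. 1] with no auxiliary lemma, with the constants obtained in its original proof, and under a weaker small-gain condition (Theorem 1). The entire argument is Appendix A.1. Two complements follow, neither of which it needs. Proposition 1 examines the constant hidden by the symbol $\lesssim$ in [1]. Theorem 2 recovers the LQR instance [1, Thm. 2] without Riccati perturbation theory.

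*Notation:* Norms are Euclidean or induced, and $\|x\|_P^2=x^\top Px$. For $P\succ0$, we write $\kappa(P)=\lambda_{\max}(P)/\lambda_{\min}(P)$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Proofs are collected in the appendices.

## 2 Problem Formulation

Consider the system and cost
$$
\dot x_t=f(x_t,u_t),\qquad J(\pi)=\int_0^\infty \ell(x_t,\pi(x_t))\,\mathrm dt, \tag{1}
$$
and a baseline policy $\pi^\star$ of finite cost. A design $(N,\tau,T,\mathcal M)$ consists of an iteration count, a sampling time, a horizon, and a model and policy class. It determines a deployed policy $\hat\pi$ and a compute time $\mathsf T(N,\tau,T,\mathcal M)$.

Let $x^\star_t$ and $\hat x_t$ be the trajectories of $\pi^\star$ and $\hat\pi$ from a common state $x_0$. As usual, solutions are taken to be unique, locally absolutely continuous, and continuable while bounded. Set
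$$
\Delta:=\hat\pi-\pi^\star,\qquad f^\star(x,v):=f(x,\pi^\star(x)+v).
$$

### 2.1 Standing Assumptions

Fix $\rho\in(0,1)$. The hypotheses of [1, Thm. 1] are the following.

**1) Sector bounds:** For all $t\ge0$,
$$
\|\Delta(\hat x_t)\|\le \hat L\|\hat x_t\|,\qquad \|\Delta(x^\star_t)\|\le L^\star\|x^\star_t\|. \tag{2}
$$
In [1], $\hat L=\hat L_N+\hat L_\tau+\hat L_T+\hat L_{\mathcal M}$, and likewise for $L^\star$. Only the sums matter here.

**2) Incremental stability:** We have $f^\star(0,0)=0$. There are a smooth function $V$, functions $\alpha_1,\alpha_2,\sigma\in\mathcal K_\infty$, and $c>0$ such that
$$
\alpha_1(\|x-x'\|)\le V(x,x')\le\alpha_2(\|x-x'\|), \tag{3}
$$
$$
\partial_xV\,f^\star(x,v)+\partial_{x'}V\,f^\star(x',v')\le -cV(x,x')+\sigma(\|v-v'\|). \tag{4}
$$

**3) Cost regularity:** For all $x,x'$,
$$
\begin{aligned}
|\ell(x,\hat\pi(x))-\ell(x',\hat\pi(x'))|&\le L_{\mathrm x}\|x-x'\|,\\
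|\ell(x,\hat\pi(x))-\ell(x,\pi^\star(x))|&\le L_\pi\|\Delta(x)\|.
\end{aligned} \tag{5}
$$

**4) Integrable decay:** For some $\mu_\rho\in\mathcal K_\infty$,
$$
\int_0^\infty\beta_t\,\mathrm dt\le\mu_\rho(\|x_0\|),\qquad \beta_t:=\alpha_1^{-1}\big(e^{-c(1-\rho)t}\alpha_2(\|x_0\|)\big). \tag{6}
$$

**Remark 1.** The condition $f^\star(0,0)=0$ is implicit in [1], whose proof uses the zero trajectory. It cannot be dropped. For $\dot x=1-x+u$, $\ell=|x-1|$, $x_0=1$, and $\pi^\star=0$, the policy $\hat\pi(x)=Lx$ has infinite cost for every small $L>0$.

### 2.2 Problem Statement

The DMP is
$$
\begin{aligned}
\underset{N,\tau,T,\mathcal M}{\text{minimize}}\quad & L^\star\mu_\rho(\|x_0\|)\\
\text{s.t.}\quad & \hat L\le \frac{\sigma^{-1}(\rho c\,\alpha_1(z))}{2z}\quad\text{for all } z>0,\\
&\mathsf T(N,\tau,T,\mathcal M)\le\tau .
\end{aligned} \tag{7}
$$
Two claims are made in [1, Thm. 1] about its solutions.

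The first is that they satisfy the *design constraints*: the deployed policy is stabilizing and $\mathsf T\le\tau$. The informal DMP of [1] also lists conditions on $T$, $\tau$, and $\mathcal M$. These serve only to ensure stability, and [1] counts them as met once the small-gain constraint certifies it. We use the same meaning.

The second is that $J(\hat\pi)-J(\pi^\star)\lesssim L^\star\mu_\rho(\|x_0\|)$. The inequality that the proof in [1] abbreviates in this way is (10) below. We prove both forms.

## 3 Certifying the Design Meta-Problem via a Single Lyapunov Inequality

### 3.1 Stability and Performance

The first constraint of (7) says that $\sigma(2\hat Lz)\le\rho c\,\alpha_1(z)$. We need only
$$
\sigma(\hat Lz)\le\rho c\,\alpha_1(z)\qquad\text{for all }z\ge0. \tag{8}
$$

**Theorem 1.** *Under the assumptions of §2.1, every design satisfying (8) obeys, for all $t\geq 0$,*
$$
\max\{\|\hat x_t\|,\ \|x^\star_t\|,\ \|\hat x_t-x^\star_t\|\}\le\beta_t, \tag{9}
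$$
*and its performance gap satisfies*
$$
|J(\hat\pi)-J(\pi^\star)|\le(L_{\mathrm x}+L_\pi L^\star)\,\mu_\rho(\|x_0\|). \tag{10}
$$
*In particular, every solution of (7) (i) satisfies the design constraints, and (ii) achieves*
$$
J(\hat\pi)-J(\pi^\star)\le C\,L^\star\mu_\rho(\|x_0\|). \tag{11}
$$
*Here $C=L_\pi+L_{\mathrm x}/L_{\min}$ if the infimum $L_{\min}$ of $L^\star$ over the feasible set of (7) is positive, and $C=0$ otherwise.*

The proof shows that the triangle with vertices $0$, $x^\star_t$, and $\hat x_t$, with sides measured by $V$, has a diameter that decays at rate $c(1-\rho)$. One side gives stability, and the other two give the cost bound. Estimate (9) holds from every initial state for which the first bound in (2) does. It gives global asymptotic stability when that bound holds from all of them.

**Remark 2.** The factor two gained in (8) cannot be increased uniformly in $\rho$. For $\dot x=-x+v$, take $V=(x-x')^2$, $c=1$, and $\alpha_1(z)=\sigma(z)=z^2$. Then (8) reads $\hat L\le\sqrt\rho$, while $\Delta(x)=x$ is not stabilizing.

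### 3.2 The Constant in the Performance Bound

The constant in (11) is only a rewriting of (10), and it depends on the compute budget through $L_{\min}$. One might hope to read $\lesssim$ more strongly, with a constant that stays bounded as $L^\star\to0$. This needs further hypotheses.

**Proposition 1.** *(a) In addition to the assumptions of §2.1, let $\alpha_1(z)=kz^p$ with $k,p>0$. Suppose that (8) holds with $\bar L$ in place of $\hat L$, and that $0<\hat L\le\bar L$. Then*
$$
|J(\hat\pi)-J(\pi^\star)|\le\big(L_{\mathrm x}\hat L/\bar L+L_\pi L^\star\big)\mu_\rho(\|x_0\|).
$$

*(b) There are a planar system, a cost, an initial state, and an optimal baseline with the following property. For each $0<L\le\rho/460$, some policy satisfies $\|\Delta(x)\|\le L\|x\|$ at every state, and*
$$
J(\hat\pi)-J(\pi^\star)\ge \tfrac12L^{3/4}.
$$
*The assumptions of §2.1 and the small-gain constraint in (7) hold with $\hat L=L^\star=L$, and with all other data independent of $L$.*

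Part (a) gives a budget-independent constant when $\alpha_1$ is a power, $\hat L=L^\star$, and $L_{\mathrm x},L_\pi$ are fixed. Part (b) shows that the stronger reading is false under the hypotheses of [1, Thm. 1] alone.

## 4 Receding Horizon LQR under Compute Constraints

### 4.1 Baseline and Design Approximations

Let $f(x,u)=Ax+Bu$ with $(A,B)$ stabilizable, and let $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. The baseline gain is $K_\star=-R^{-1}B^\top P_\star$, where $P_\star\succ0$ solves
$$
A^\top P+PA-PBR^{-1}B^\top P+Q=0. \tag{12}
$$

Fix a reduced model $(A_{\mathrm r},B_{\mathrm r},Q_{\mathrm r})=(U^\top AW,\,U^\top B,\,W^\top QW)$, with $U^\top W=I$ and $(A_{\mathrm r},B_{\mathrm r})$ stabilizable. Let $K_{\mathrm r}$ be its LQR gain, and set
$$
a:=-\max_j\operatorname{Re}\lambda_j(A_{\mathrm r}+B_{\mathrm r}K_{\mathrm r})>0,\qquad L_{\mathcal M}:=\|K_{\mathrm r}U^\top-K_\star\|.
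$$

Its Euler discretization is $(I+\tau A_{\mathrm r},\tau B_{\mathrm r},\tau Q_{\mathrm r},\tau R)$. Let $P_n$ be the optimal cost matrix of this discrete problem over $n=\lfloor T/\tau\rfloor$ steps, with terminal weight $\tau Q_{\mathrm r}$. As in [1], the deployed input is $u_t=K_{T,\tau}U^\top x_{[t]}$, where $[t]=\tau\lfloor t/\tau\rfloor$ and
$$
K_{T,\tau}=-(R+\tau B_{\mathrm r}^\top P_nB_{\mathrm r})^{-1}B_{\mathrm r}^\top P_n(I+\tau A_{\mathrm r}). \tag{13}
$$

### 4.2 The Receding Horizon LQR DMP

Define
$$
c=\frac{\lambda_{\min}(Q)}{\lambda_{\max}(P_\star)},\qquad \bar L=\sqrt{\frac{\rho\,\lambda_{\min}(Q)}{\kappa(P_\star)\lambda_{\max}(R)}}.
$$

**Theorem 2.** *In the setting of §4.1, there are $\tau_\star,C_1,C_2>0$ such that, for all $0<\tau\le\tau_\star$ and $T\ge0$, all baseline and deployed trajectories satisfy*
$$
\|K_{T,\tau}U^\top x_{[t]}-K_\star x_t\|\le L\|x_t\|,\qquad L:=C_1\tau+C_2e^{-aT}+L_{\mathcal M}. \tag{14}
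$$
*If also $L\le\bar L$, then the deployed loop is exponentially stable and*
$$
J(\hat\pi)-J(\pi^\star)\le\frac{\lambda_{\max}(R)\,\kappa(P_\star)}{c(1-\rho)}\,L^2\|x_0\|^2. \tag{15}
$$

The compute time in [1] is $\tau_g\Phi T/\tau$, for $\Phi$ flops per Riccati step and $\tau_g$ seconds per flop. Since $L$ decreases in $T$, the best admissible horizon is $T=\tau^2/(\tau_g\Phi)$. With this horizon, (7) amounts to minimizing $L/(1-\rho)$ over $\tau\in(0,\tau_\star]$ subject to $L\le\bar L/2$.

This is the scalar problem of [1, Thm. 2], with its coefficient $C_3$ equal to zero. Unlike the derivation in [1, App. B], ours needs neither a long horizon nor a terminal weight close to the stationary Riccati solution.

## 5 Conclusions and Outlook

Treating the origin as a third trajectory reduces the DMP theorem to the exponential decay of one scalar. The same inequality covers twice the sector gain allowed in [1]. A natural next question is which comparison functions, beyond powers, give a performance bound that is uniformly linear in the gain.

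## References

[1] C. Verhoek and N. Matni, "A quantitative framework for navigating controller design tradeoffs under computational constraints," arXiv:2604.24897, 2026.

[2] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[3] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, "Closed-loop finite-time analysis of suboptimal online control," *IEEE Trans. Autom. Control*, 2025. arXiv:2312.05607.

[4] Z.-P. Jiang, I. M. Y. Mareels, and Y. Wang, "A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems," *Automatica*, vol. 32, 1996.

[5] S. N. Dashkovskiy, B. S. Rüffer, and F. R. Wirth, "Small gain theorems for large scale systems and construction of ISS Lyapunov functions," *SIAM J. Control Optim.*, vol. 48, 2010.

[6] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. 43rd IEEE Conf. Decis. Control*, 2004.

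[7] E. D. Sontag and Y. Wang, "On characterizations of the input-to-state stability property," *Syst. Control Lett.*, vol. 24, 1995.

[8] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[9] W. W. Hager and L. L. Horowitz, "Convergence and stability properties of the discrete Riccati operator equation and the associated optimal control and filtering problems," *SIAM J. Control Optim.*, vol. 14, 1976.

[10] L. Bourdin and E. Trélat, "Unified Riccati theory for optimal permanent and sampled-data control problems in finite and infinite time horizons," arXiv:2002.04246, 2020.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The curves $0$, $x^\star_t$, $\hat x_t$ solve $\dot y=f^\star(y,v)$ with inputs $0$, $0$, $\Delta(\hat x_t)$, respectively. Let
$$
D_t:=\max\{V(\hat x_t,0),\ V(x^\star_t,0),\ V(\hat x_t,x^\star_t)\}.
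$$
Any two of the inputs differ by at most $\hat L\|\hat x_t\|$. By (4), (8), and (3), each entry $g$ of the maximum therefore satisfies
$$
\dot g\le-cg+\sigma(\hat L\|\hat x_t\|)\le-cg+\rho c\,\alpha_1(\|\hat x_t\|)\le-cg+\rho cD .
$$
The function $D$ is locally absolutely continuous. At almost every time it has the same derivative as an entry $g$ attaining the maximum, because $D-g\ge0$ vanishes there. Hence
$$
\dot D\le-c(1-\rho)D\quad\text{a.e.},\qquad\text{so}\qquad D_t\le e^{-c(1-\rho)t}\alpha_2(\|x_0\|).
$$
By (3), this gives (9) and rules out finite escape. Next, (5), (2), and (9) give
$$
|\ell(\hat x_t,\hat\pi(\hat x_t))-\ell(x^\star_t,\pi^\star(x^\star_t))|\le L_{\mathrm x}\|\hat x_t-x^\star_t\|+L_\pi L^\star\|x^\star_t\|\le(L_{\mathrm x}+L_\pi L^\star)\beta_t .
$$
Integrating and using (6) yields (10).

A solution of (7) satisfies (8) and $\mathsf T\le\tau$, so (9) gives (i). If $L_{\min}>0$ or $x_0=0$, then (10) gives (ii). Otherwise the solution has $L^\star=0$. Then $x^\star$ also solves the deployed loop, with the same input, and the gap is zero. ∎

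### A.2 Proof of Proposition 1

*(a)* Let $\theta=\hat L/\bar L\le1$. Then $\sigma(\hat Lz)=\sigma(\bar L\theta z)\le\theta^p\rho c\,\alpha_1(z)$. Multiply the third entry of $D$ by $\theta^{-p}$. Every entry still satisfies $\dot g\le-cg+\rho cD$, and $D_0$ is unchanged. The argument of A.1 now gives $\|\hat x_t-x^\star_t\|\le\theta\beta_t$, and its cost estimate gives the claim.

*(b)* Define
$$
\phi(s)=\frac{s\sqrt{|s|}}{1+\sqrt{|s|}},\qquad \alpha(r)=re^{-2/\sqrt r},\quad\alpha(0)=0 .
$$
The derivative $\phi'(s)=1-\frac12(1+\sqrt{|s|})^{-1}-\frac12(1+\sqrt{|s|})^{-2}$ lies in $[0,1)$ and increases with $|s|$. Thus $|\phi(s)-\phi(s')|\ge2\phi(|s-s'|/2)$. Also, $\phi(r/8)\ge\phi(r)/23$ for $r\ge0$. Since $\alpha'=\alpha/\phi$ and $\alpha''=\alpha(1-\phi')/\phi^2$, the function $\alpha\in\mathcal K_\infty$ is convex.

For the state $x=(\xi,\eta)$, take
$$
\dot\xi=-\xi,\qquad\dot\eta=\phi(u-\eta),\qquad \ell=|\eta|,\qquad x_0=(1,0).
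$$
The baseline $\pi^\star=0$ has zero cost, so it is optimal. Let $\hat\pi(x)=L\xi$. Conditions (2) and (5) hold with $\hat L=L^\star=L$ and $L_{\mathrm x}=L_\pi=1$.

*Verifying the remaining assumptions.* Write $(e_1,e_2)=x-x'$, $r=\|x-x'\|$, and $d=u-u'$. The function $V=\alpha(r)$ is smooth and has zero gradient at $r=0$. For $r>0$, the mean value theorem gives
$$
r\dot r=-e_1^2+q\,e_2(d-e_2)\qquad\text{for some }q\in[0,1].
$$
There are three cases.

- If $r\ge4|d|$ and $|e_1|\ge r/2$, then $r\dot r\le-r^2/4+d^2/4$. Hence $\dot r\le-\phi(r)/23$ and $\dot V\le-V/23$.
- If $r\ge4|d|$ and $|e_2|\ge r/2$, then $e_2-d$ has the sign of $e_2$ and modulus at least $r/4$. Hence $\dot r\le-\phi(r/8)$, and again $\dot V\le-V/23$.
- If $r<4|d|$, then $\dot r\le|d|$. Convexity gives $\dot V\le\alpha'(r)|d|\le\alpha(5|d|)$, and also $V\le\alpha(5|d|)$.

So (3) and (4) hold with $\alpha_1=\alpha_2=\alpha$, $c=1/23$, and $\sigma(z)=2\alpha(5z)$. For $L\le\rho/460$, convexity gives $\sigma(2Lz)\le20L\alpha(z)\le\rho c\,\alpha(z)$. Finally, $\dot\beta=-c(1-\rho)\phi(\beta)$, so (6) holds with
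$$
\mu_\rho(z)=\frac1{c(1-\rho)}\int_0^z\frac{s\,\mathrm ds}{\phi(s)}=\frac{2\sqrt z+z}{c(1-\rho)} .
$$

*Bounding the gap from below.* Under $\hat\pi$ we have $\dot\eta=\phi(Le^{-t}-\eta)$, so $\eta\ge0$ and $\dot\eta\le L^{3/2}$. On $[0,1]$, it follows that $Le^{-t}-\eta\ge L/e-L^{3/2}\ge L/4$. Therefore $\eta_1\ge\phi(L/4)\ge L^{3/2}/16$. At all times $\dot\eta\ge-\eta^{3/2}$, so
$$
J(\hat\pi)\ge\int_0^\infty\big(\eta_1^{-1/2}+s/2\big)^{-2}\,\mathrm ds=2\sqrt{\eta_1}\ge\tfrac12L^{3/4}.
$$
Such policies arise as solutions of (7): take $L=1/N$, a compute time proportional to $N$, and an increasing budget. ∎

## Appendix B: Deriving the Sector Bound for Receding Horizon LQR

This appendix proves Theorem 2. If $P$ solves (12) and $K=-R^{-1}B^\top P$, expanding the square gives
$$
2z^\top P(Az+Bu)+\ell(z,u)=\|u-Kz\|_R^2. \tag{16}
$$
Below, $C$ denotes constants independent of $\tau$ and $T$, and $\tau\le1$ is small enough, independently of $T$.

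### B.1 Discretization and Finite Horizon

In this subsection we work with the reduced model and drop the subscript $\mathrm r$. Since $Q,R\succ0$, there is a $b>0$ such that
$$
\|Az+Bu\|_P^2+2|z^\top P(Az+Bu)|\le b\,\ell(z,u)\qquad\text{for all }z,u.
$$
Assume $b\tau\le\frac12$. For a trajectory $z_{k+1}=z_k+\tau(Az_k+Bu_k)$, put
$$
v_k=u_k-Kz_k,\qquad S=\tau\sum_{k<n}\ell(z_k,u_k),\qquad E=\tau\sum_{k<n}\|v_k\|_R^2 .
$$
Summing the increments of $\|z_k\|_P^2$, first using (16) and then directly, gives
$$
0\le S+\|z_n\|_P^2-\|z_0\|_P^2-E\le b\tau S,\qquad \|z_n\|_P^2\le\|z_0\|_P^2+bS. \tag{17}
$$

*Upper bound.* For $v=0$, (17) gives $S\le(1+2b\tau)\|z_0\|_P^2$ and $\|z_n\|_P\le\|z_0\|_P$. Adding the terminal cost yields $P_n\preceq P+C\tau I$.

*Lower bound.* For any input, write $z=y+w$ with $y_k=(I+\tau A_{\rm c})^kz_0$ and $A_{\rm c}=A+BK$. Then $w$ is a trajectory from $0$ with the same $v$. Applying both parts of (17) to $w$ gives $(1+\frac1{2b})\|w_n\|_P^2\le E$. Young's inequality then gives $\|z_n\|_P^2\le E+(1+2b)\|y_n\|_P^2$. By (17),
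$$
S\ge\|z_0\|_P^2-(1+2b)\|y_n\|_P^2 .
$$
Since $A_{\rm c}+\frac a2I$ is Hurwitz, some $H\succ0$ solves $A_{\rm c}^\top H+HA_{\rm c}+aH=-I$. For small $\tau$, this implies $\|y_{k+1}\|_H^2\le e^{-a\tau}\|y_k\|_H^2$. As $n\tau\ge T-1$, we obtain $P_n\succeq P-Ce^{-aT}I$.

The matrices $P_n\succeq0$ are thus uniformly bounded, so (13) gives $K_{T,\tau}=-R^{-1}B^\top P_n+O(\tau)$ uniformly in $T$. Restoring the subscript,
$$
\|K_{T,\tau}-K_{\mathrm r}\|\le C(\tau+e^{-aT}). \tag{18}
$$

### B.2 Zero-Order Hold

By (18), the gain $\hat K=K_{T,\tau}U^\top$ is uniformly bounded. Both full-order closed loops therefore satisfy $\|\dot x_t\|\le C(\|x_t-x_{[t]}\|+\|x_{[t]}\|)$. Grönwall's inequality gives $\|x_t-x_{[t]}\|\le(e^{C\tau}-1)\|x_{[t]}\|$. For small $\tau$, this implies $\|x_{[t]}\|\le2\|x_t\|$, and hence $\|x_t-x_{[t]}\|\le C\tau\|x_t\|$. Bound (14) now follows from (18) and
$$
\hat Kx_{[t]}-K_\star x_t=\hat K(x_{[t]}-x_t)+(K_{T,\tau}-K_{\mathrm r})U^\top x_t+(K_{\mathrm r}U^\top-K_\star)x_t .
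$$

### B.3 Stability and Cost

Let $V=\|x-x'\|_{P_\star}^2$ and $\alpha_1(r)=\lambda_{\min}(P_\star)r^2$, $\alpha_2(r)=\lambda_{\max}(P_\star)r^2$. Apply (16) to the full model with $z=x-x'$ and $u=K_\star z+v-v'$. This gives (4) with the $c$ of §4.2 and $\sigma(r)=\lambda_{\max}(R)r^2$. Condition (8) becomes $L\le\bar L$.

The proof of (9) uses only the size of the input perturbation, so it applies to the sampled policy and gives
$$
\|\hat x_t\|^2\le\kappa(P_\star)e^{-c(1-\rho)t}\|x_0\|^2 .
$$
Finally, integrate (16) along the deployed trajectory. Since $J(\pi^\star)=\|x_0\|_{P_\star}^2$,
$$
J(\hat\pi)-J(\pi^\star)=\int_0^\infty\|u_t-K_\star\hat x_t\|_R^2\,\mathrm dt\le\lambda_{\max}(R)L^2\int_0^\infty\|\hat x_t\|^2\,\mathrm dt,
$$
which yields (15). ∎
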